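# Tree-Constrained Minimum Cuts for All Budgets at Once, in Near-linear Work and Low Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a weighted graph and a spanning tree $T$, let $\mu(k)$ be the smallest value of a cut that cuts at most $k$ edges of $T$. Minimum cut algorithms based on tree packing compute $\mu(2)$. For general $k$, the best published bound we know of is $\tilde O(n^3)$ time for a single value.

We compute *all* $n-1$ values at once. In a graph with $n$ vertices, $m$ edges, and positive integer weights at most $W$, our algorithm takes $m\log^{O(1)}(mW)$ work and $\log^{O(1)}(mW)$ depth, and is correct with high probability. The exponent of the logarithm in the work bound is a very large constant.

More generally, if the edges have nonnegative integer costs that sum to $N$, we compute the exact trade-off between the cost and the value of a cut in work near-linear in $m+N$. Replacing $N$ by the largest budget of interest would give a near-linear algorithm for $(\min,+)$-convolution.

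## 1 Introduction

Tree packing reduces the minimum cut problem to a constrained problem: given a spanning tree $T$, find the smallest cut that cuts at most two edges of $T$ [13]. Geissmann and Gianinazzi [10] solve this problem in parallel with batches of Minimum Path operations. The number two comes from the packing argument, and nothing in the constrained problem singles it out. If $T$ is the backbone of a network, for example, it is natural to ask how the best cut improves as it may cut more of the tree.

We consider the whole trade-off. The *profile* of $T$ lists, for every budget $k$, the smallest value of a cut that cuts at most $k$ edges of $T$. We show that, up to logarithmic factors, the profile is no harder to compute than its second entry.

There are two obstacles. First, a cut with $k$ tree edges has $k$ degrees of freedom in $T$, so we can no longer fix one edge and let a data structure find the other. Second, the profile can have $n-1$ distinct values, so even a linear-time algorithm for one budget would give only $O(mn)$ time.

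To overcome the first obstacle, we use $T$ only for counting. We arrange vertices into at most three lists such that the desired cut is a union of prefixes of these lists. The construction needs to know $k$ only up to a factor of two, so many budgets can share it.

To overcome the second, we balance two quantities. For budgets near $K$, all lists but one have only $O(m/K)$ useful prefixes, because $T$ has few edges. Each of these prefixes has only $O(K)$ useful completions, because there are only $O(K)$ budgets. We find these $O(m)$ combinations in one batch.

### 1.1 Preliminaries

**1.1.1 Graphs.** Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and $m$ edges, possibly parallel. Every edge $e$ has an integer *weight* $1\le w(e)\le W$ and an integer *cost* $b(e)\ge0$. The costs sum to $N$. In the tree-constrained problem, the edges of $T$ cost $1$ and all others cost $0$, so $N=n-1$.

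For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one endpoint in $X$. For an edge function $f$, we abbreviate $f(\delta(X))$ to $f(X)$. The set $X$ is a *cut* if $\emptyset\ne X\ne V$. Its *value* is $w(X)$ and its *cost* is $b(X)$. The *profile* is
$$\mu(k)=\min\{w(X): X\text{ is a cut and } b(X)\le k\},\qquad 0\le k\le N,$$
where $\min\emptyset=\infty$.

The *volume* of $X$ is $\operatorname{vol}(X)=\sum_{v\in X}\sum_{e\ni v}(1+b(e))$. Thus $\operatorname{vol}(V)=2(m+N)$, and every cut satisfies $b(X)+1\le\operatorname{vol}(X)$.

**1.1.2 Model of Computation.** We use the Work-Depth model, as in [10]. Let $M=n+m+N$ and $\Lambda=\log_2(MW)$. *Poly-logarithmic* means $\Lambda^{O(1)}$, and $\tilde O$ hides such factors. Sorting, prefix sums, and prefix minima take near-linear work and poly-logarithmic depth. We use them without further comment.

**1.1.3 Randomization.** An event holds *with high probability* if it fails with probability at most $M^{-c}$, for a constant $c$ of our choice. It holds *with good probability* if its probability is at least $\Lambda^{-O(1)}$.

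To *guess* a quantity is to draw it uniformly from poly-logarithmically many possibilities. A constant number of guesses are all correct with good probability. The *scale* of a positive integer $x$ is the power of two $s$ with $s\le x<2s$, and the scale of $0$ is $1$. Our integers have $O(\Lambda)$ bits, so their scales can be guessed. If a wrong guess makes a step undefined or too slow, we abandon that attempt.

### 1.2 Related Work

**1.2.1 Two Tree Edges.** Karger [13] computes $\mu(2)$ in $O(m\log^2n)$ time. Geissmann and Gianinazzi [10] gave the first algorithm with near-linear work and poly-logarithmic depth. The work was later reduced to $O(m\log n)$, both sequentially [9] and in parallel [4]. Minimum cuts can now be found in linear time [11, 17], and Sun [17] also computes $\mu(2)$ in deterministic linear time. For larger $k$, Daga [7] gives a formula for the value of the cut determined by $k$ given tree edges.

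**1.2.2 Cuts with a Budget.** Computing one value $\mu(k)$ is a minimum cut problem with one budget constraint. Armon and Zwick [5] solve it in polynomial time, and Aissi, Mahjoub, and Ravi [3] improve the bound to $\tilde O(n^3)$. Applied to every $k$, this gives the profile of a tree in $\tilde O(n^4)$ time. Polynomial bounds on the number of Pareto-optimal cuts, and algorithms that enumerate them, appear in [2, 6].

**1.2.3 Techniques We Build On.** Armon and Zwick [5] observed that a budgeted optimum is near-minimum for a combination of the weights and costs. Section 4.1.1 extends the majority argument behind the "interested" edges of Mukhopadhyay and Nanongkai [14], who also exploited the Monge property of cut values. Section 3 extends the classical recursion for minima of monotone matrices [1] to two criteria. Starting local searches from vertices sampled by degree follows [16].

### 1.3 Our Contributions

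Our main result (Theorem 5) is a Monte Carlo algorithm that computes the profile with $\tilde O(m+N)$ work and poly-logarithmic depth. For a spanning tree, or any other set of unit-cost edges, the work is $\tilde O(m)$. Table 1 compares this with earlier bounds. Our logarithmic factors depend on $W$ and have a very large exponent, so the specialized algorithms remain better for $k=2$.

| | Budgets | Work | Depth |
|---|---|---|---|
| Geissmann, Gianinazzi [10] | $k=2$ | $O(m\log^3n)$ | $O(\log^2n)$ |
| Sun [17] | $k=2$ | $O(m)$ | sequential |
| Aissi, Mahjoub, Ravi [3] | any one $k$ | $\tilde O(n^3)$ | sequential |
| [3], repeated | all $k$ | $\tilde O(n^4)$ | sequential |
| *This paper* | all $k$ | $m\log^{O(1)}(mW)$ | $\log^{O(1)}(mW)$ |

*Table 1: Bounds for the smallest cut that cuts at most $k$ edges of a given spanning tree.*

All $n-1$ entries of a profile can be different. Take a path $v_1,\dots,v_n$ whose $i$-th edge weighs $6n-2i$, and add a spanning star $T$ with center $v_n$ and unit weights. A cut that cuts two path edges has value above $8n$. Hence $\mu(k)=6n-k$ for $1\le k<n$, attained by $\{v_1,\dots,v_k\}$.

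The profile also determines the minimum of every objective that is nondecreasing in value and cost. For example, if every tree edge gains weight $\tau\ge0$, the minimum cut value becomes $\min_k(\mu(k)+\tau k)$. We obtain this function for all $\tau$ at once.

## 2 Background

### 2.1 Efficient Cuts

A cut $S$ is *efficient* if every cut $X\notin\{S,V\setminus S\}$ has $w(X)>w(S)$ or $b(X)>b(S)$. We perturb the weights so that the optimal cuts are efficient.

**Lemma 1** (Isolation [15]). *Let $\mathcal F$ be a nonempty family of subsets of an $m$-element set. Give the elements independent uniform weights from $\{1,\dots,I\}$. With probability at least $1-m/I$, the lightest member of $\mathcal F$ is unique.*

Let $I=M^{c+2}$, and replace $w(e)$ by $mI\,w(e)$ plus a uniform number from $\{1,\dots,I\}$. This preserves strict inequalities between cut values. A new cut value $x$ corresponds to the old value $\lfloor(x-1)/(mI)\rfloor$, and $\Lambda$ grows by a constant factor.

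Apply Lemma 1, for each $k$, to the edge sets of the cuts that attained $\mu(k)$. Since $G$ is connected, such an edge set determines its cut up to complement. With high probability, every budget with $\mu(k)<\infty$ now has a unique optimal cut up to complement, and this cut is efficient.

From now on, $w$ denotes the new weights. We fix an efficient cut $S$ with $|S|\le|V\setminus S|$, called the *target*. It suffices to design a procedure that reports only cuts, and reports $S$ with good probability. Throughout, $K$ is the scale of $b(S)+1$, and $\sigma$ is twice the scale of $\operatorname{vol}(S)$. Thus
$$K\le b(S)+1<2K,\qquad K\le\operatorname{vol}(S)<\sigma\le2\operatorname{vol}(S).$$

### 2.2 Karger's Tree Packing

**Lemma 2** (Karger [12], [13, Section 4]). *Suppose a weighted graph has minimum cut value in $[1,4)$. With $\tilde O(m)$ work and poly-logarithmic depth, we can sample a spanning tree such that any fixed cut of value below $4$ cuts at most $20$ of its edges with probability at least $1/2$.*

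Karger states this for the minimum cut, and his construction gives the form above. Cap the weights at $4$. After rescaling, his random skeleton preserves all cut values up to a factor $1\pm\varepsilon$ with high probability. His parallel packing in the skeleton has value at least $(1-\varepsilon)^2/2$. For small $\varepsilon$, a random tree of the packing therefore has at most $8(1+\varepsilon)/(1-\varepsilon)^2\le9$ crossing edges in expectation. Markov's inequality gives the claim.

In an order of the vertices, a *run* is a maximal interval contained in $S$.

**Lemma 3.** *With $\tilde O(m)$ work and poly-logarithmic depth, we can sample an order $\pi$ of $V$ in which, with good probability, $S$ has at most $q=21$ runs.*

*Proof.* Guess $K$ and the scale $\Gamma$ of $w(S)$, and use the weights $w/\Gamma+b/K$. The target has value in $[1,4)$. Because it is efficient, every other cut has value at least $1$. Let $\pi$ be a preorder of the tree from Lemma 2. If $S$ cuts at most $20$ tree edges, then $S$ or its complement is a symmetric difference of at most $20$ subtrees. Subtrees are intervals of $\pi$, so membership in $S$ changes at most $40$ times along $\pi$. ∎

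### 2.3 List View

A *list* $L$ is a sequence of distinct vertices. Its *positions* are $0,\dots,|L|$, and $L[i]$ is the set of its first $i$ vertices. A family of disjoint nonempty lists *displays* $S$ if $S=\bigcup_L L[p_L]$ for some positions $p_L$. We call these the *true positions*. The lists need not cover $V$.

Consider $O(1)$ lists of total volume $O(\sigma)$. The value of a union of prefixes is its total weighted degree minus twice the weight of its internal edges. The first term is a sum of $O(1)$ prefix sums. The second is a sum of $O(1)$ two-dimensional range sums over $O(\sigma)$ points. The same holds for costs. We build range trees for these sums with $\tilde O(\sigma)$ work and poly-logarithmic depth. Afterwards, any union of prefixes can be evaluated in poly-logarithmic time.

## 3 Parallel Search in Two Chains

### 3.1 Problem Statement

We are given strictly increasing chains of vertex sets $X_1\subset\dots\subset X_R$ and $Z_1\subset\dots\subset Z_C$, with $X_R\cap Z_C=\emptyset$. The *entry* in row $i$ and column $j$ is $X_i\cup Z_j$. Its value $w(i,j)$ and cost $b(i,j)$ can be evaluated in poly-logarithmic time. We want to find the entries that are efficient cuts of cost below $2K$.

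For $i<i'$ and $j<j'$, the entries $(i,j')$ and $(i',j)$ have intersection $(i,j)$ and union $(i',j')$. Cut functions are submodular, so for $f\in\{w,b\}$ and $i<i'$,
$$f(i',j)-f(i,j)\quad\text{is nonincreasing in } j. \tag{1}$$

In the language of [10], advancing one column shifts all rows equally and then performs AddPrefix operations that all have the same sign. Here the weights have two coordinates, so a column has a set of undominated entries in place of a minimum.

### 3.2 Discarding Rows

First, evaluate the first and last rows, report their entries that are cuts, and remove them. All remaining entries are cuts.

A recursive call receives an interval of columns and a set of rows. It evaluates these rows in its middle column $j$. Another row $i'$ of the call is a *witness* against row $i$ if

- $w(i',j)\le w(i,j)$ and $b(i',j)\le b(i,j)$, or
- $b(i',j)\le b(i,j)-2K$.

By sorting and prefix minima, we find a witness for every row that has one. We then recurse in parallel on the columns before $j$ and the columns after $j$:

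1. A row whose chosen witness is a later row goes only to the columns before $j$.
2. A row whose chosen witness is an earlier row goes only to the columns after $j$.
3. A row without a witness goes to both sides, and we report its entry in column $j$.

**Lemma 4.** *The search reports $O(KC)$ cuts, including every entry that is an efficient cut of cost below $2K$. It takes $\tilde O(R+KC)$ work and poly-logarithmic depth.*

*Proof.* Let $(i,j^*)$ be such an entry, with $1<i<R$. Consider a call that contains row $i$ and column $j^*$.

Suppose that $j^*\ge j$ and that $i'>i$ is a witness against $i$. By (1), the same inequalities hold in column $j^*$. Those of the first kind contradict efficiency, because two nested cuts are not complementary. One of the second kind gives $b(i,j^*)\ge2K$, also a contradiction. Symmetrically, if $j^*\le j$, no earlier row is a witness. Hence row $i$ follows column $j^*$ down the recursion and is reported there.

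In one call, the rows without a witness have distinct costs, which differ by less than $2K$. So at most $2K$ rows are reported and duplicated. There are at most $C$ calls. Each of the $O(1+\log C)$ levels therefore handles at most $R+2KC$ rows. ∎

## 4 Parallel Constrained Minimum Cuts

It remains to generate chains that contain the target and have few columns. This leads to the following bounds.

**Theorem 5.** *Let $G$ be a connected graph with positive integer weights at most $W$ and nonnegative integer costs that sum to $N$. Its profile can be computed with $(m+N)\log^{O(1)}(MW)$ work and $\log^{O(1)}(MW)$ depth (Monte Carlo randomized). Afterwards, an optimal cut for any budget with $\mu(k)<\infty$ can be listed with $O(n)$ work.*

Sections 4.1–4.3 describe one *trial*. It receives $K$, $\sigma$, an order $\pi$, and a *seed* vertex $s$ of volume at most $\sigma$, and it takes $\tilde O(\sigma)$ work. In the analysis we assume that $K$ and $\sigma$ are correct, that $S$ has at most $q$ runs in $\pi$, and that $s\in S$.

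### 4.1 Displaying the target

We start with the one-vertex list $(s)$ and improve the family of lists step by step. Let $U$ be the set of vertices in the current lists.

For the analysis, color the vertices of $S$ with $1$ and the others with $0$. A *rise* of a binary word is a $0$ immediately followed by a $1$. Let $\rho(L)$ be the number of rises in the color word of $L$. Deleting letters never increases the number of rises. We maintain $\rho(L)\le q$ for every list.

**4.1.1 Finding a misplaced vertex.** In each list, fix a *best prefix*: one that minimizes the number of $0$s inside it plus the number of $1$s behind it. Let $S_0$ be the union of the best prefixes. We call the vertices of $Y=S\triangle S_0$ *misplaced*. If $Y=\emptyset$, the lists display $S$, so suppose otherwise.

Empty prefixes would misplace exactly $|S|$ vertices, and the best prefix of $(s)$ saves one. Hence $|Y|<|S|\le|V\setminus S|$, and $Y$ is a cut other than $S$ and its complement. By efficiency, $f(Y)>f(S)$ for some $f\in\{w,b\}$. Since $\delta(S)=\delta(S_0)\triangle\delta(Y)$, this says that
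$$f\big(\delta(S_0)\cap\delta(Y)\big)>f\big(\delta(S_0)\setminus\delta(Y)\big).$$

Guess $f$ and the scale $\beta$ of $f(S_0)>0$. Sample each edge $e$ incident to $U$ independently with probability $\min\{1,f(e)/(4\beta)\}$. These probabilities sum to less than $1/2$ on $\delta(S_0)$, and to at least $1/8$ on $\delta(S_0)\cap\delta(Y)$. So with probability at least $1/16$:

> Exactly one edge $\{x,y\}$ of $\delta(S_0)$ is sampled, and its endpoint $y$ is misplaced.

Assume this happens. The algorithm does not know $S_0$ or this edge. It guesses which of the next three cases applies and which lists, if any, contain $x$ and $y$.

**4.1.2 Handling a vertex outside the lists.** If $y\notin U$, then $y\in S$, and $x$ lies in the best prefix of some list $L'$. Among the sampled edges from $L'$ to $V\setminus U$, the edge $\{x,y\}$ is the only one that starts in this prefix. It therefore has the earliest endpoint in $L'$, which identifies $y$.

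Take the longest interval of $\pi$ that starts at $y$ and has volume at most $\sigma$, and the longest such interval that ends at $y$. Their vertices outside $U$, in the order $\pi$, form a new list. It has at most $q$ rises and volume at most $2\sigma$. Since $\operatorname{vol}(S)<\sigma$, the lists now contain the whole run of $y$.

**4.1.3 Handling a vertex behind a prefix.** Suppose $y$ lies behind the best prefix of a list $L$. Then $y$ has color $1$, and $x$ lies in the best prefix of a list $L'$, possibly equal to $L$. We split $L$ into three lists with fewer rises each.

The *key* of a vertex of $L$ is the smallest index in $L'$ of a neighbor along a sampled edge, or $\infty$ if there is none. A vertex is a *candidate* if its key is finite and smaller than all later keys. Behind the best prefix of $L$, only $y$ has a key that points into the best prefix of $L'$. Hence $y$ is the first candidate behind the best prefix of $L$.

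Identify the vertices of $L$ with $1,\dots,|L|$. Let $p$ be the length of the best prefix, and guess the scale $D$ of $d=y-p$. Append $4D$ dummy vertices of color $0$. The optimality of $p$ has two consequences:

- If $p>0$, vertex $p$ has color $1$.
- For every $z>p$, at least half of the vertices in $(p,z]$ have color $0$.

So $(p,y)$ contains at least $d/2$ zeros. The interval $(p,y+2d]$ contains at least $3d/2$ zeros, of which at least $d/2$ come after $y$. Draw $\lambda\in\{1,\dots,2D\}$ and $\lambda'\in\{1,\dots,4D\}$ uniformly, and put $z=y-\lambda$ and $z'=y+\lambda'$. With probability at least $1/32$, we have $z>p$ and both $z$ and $z'$ have color $0$.

The *window* of a candidate $v$ is $[v-\lambda,v+\lambda']$. We thin out the candidates as follows:

1. Discard every candidate that has another candidate fewer than $D$ places before it. This spares $y$, since $d\ge D$.
2. Keep every eighth remaining candidate, starting at a random offset.
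3. Discard those whose window starts before vertex $1$. Keep each of the rest independently with probability $1/2$.

The kept candidates are at least $8D$ apart, so their windows are disjoint. The color changes at most $2q+1$ times along $L$. Thus, with constant probability, $y$ is kept and all other kept windows are monochromatic. In that case, earlier windows end at or before $y-4D<p$, and later windows begin after $z'$.

We replace $L$ by three lists, omitting dummy vertices and empty lists:

- $L_1$ is $L$ without the kept windows.
- $L_2$ concatenates the left parts $[v-\lambda,v]$ in the order of $v$, with each part reversed.
- $L_3$ concatenates the right parts $(v,v+\lambda']$ in the order of $v$.

We claim that $\rho(L_i)<\rho(L)$ for $i=1,2,3$. Write the color word of the padded list as $\alpha\,\xi\,\omega$, where $\xi$ covers $(p,z']$. Let $\xi_1$ be the word of $(p,z)$, let $\xi_2$ be the reversed word of $[z,y]$, and let $\xi_3$ be the word of $(y,z']$. The other windows are monochromatic, so the word of $L_i$ is a subsequence of $\alpha\,\xi_i\,0\,\omega$. The word $\alpha$ is empty or ends in $1$, and $\xi$ ends in $0$. Therefore
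$$\rho(L_i)\le\rho(\alpha)+\rho(\xi_i)+\rho(0\omega),\qquad \rho(L)=\rho(\alpha)+\rho(\xi)+\rho(0\omega).$$
The word of $[z,y]$ starts with $0$ and ends with $1$. It thus contains a rise, which belongs to neither $\xi_1$ nor $\xi_3$, and it has exactly one more rise than its reversal $\xi_2$. So $\rho(\xi_i)<\rho(\xi)$ for each $i$, which proves the claim.

**4.1.4 Handling a vertex inside a prefix.** Suppose $y$ lies in the best prefix of $L$. Then $y$ has color $0$ and $x\notin S_0$. Reverse all lists and exchange the two colors. This preserves the number of rises in each list, and turns the complements of the best prefixes into best prefixes. Now $y$ has color $1$ and lies behind the best prefix.

If $x\in U$, define keys as before. If $x\notin U$, give key $0$ to the vertices of $L$ with a sampled edge to $V\setminus U$, and key $\infty$ to the others. In both cases, $y$ is again the first candidate behind the best prefix. Split $L$ as in Section 4.1.3, and reverse all lists back.

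**Lemma 6.** *With $\tilde O(\sigma)$ work and poly-logarithmic depth, a trial constructs $O(1)$ lists of total volume $O(\sigma)$ that display $S$ with good probability.*

*Proof.* Consider the potential
$$\sum_L4^{\rho(L)}+4^{q+1}\cdot\#\{\text{runs of } S \text{ in }\pi\text{ not contained in }U\}.$$
A successful step either adds one list and covers another run, or replaces a list by at most three lists with fewer rises. Both decrease the potential, and neither changes the list $(s)$. The potential starts below an absolute constant, so $Y$ is empty after a constant number of successful steps. We guess this number. Given that the earlier steps succeed, each step succeeds with good probability.

A step adds volume at most $2\sigma$. It only sorts and scans the lists, their incident edges, and $O(\sigma)$ consecutive vertices of $\pi$. ∎

### 4.2 Merging lists

Suppose that $r\ge2$ lists display $S$. For $f\in\{w,b\}$, let $\ell_f(L,i)$ be the sum of $f$ over the edges between $L[i]$ and the rest of $L$. We write $\ell_f(L)=\ell_f(L,p_L)$ for this quantity at the true position.

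Fix a list $L$ and put $p=p_L$. An *exit edge* has exactly one endpoint in $L$. Let $\chi_f$ be the sum of $f$ over the exit edges that cross $S$, and let $o_f=\sum_{P\ne L}\ell_f(P)$. These quantities count disjoint sets of crossing edges, so
$$\ell_f(L)+o_f+\chi_f\le f(S). \tag{2}$$

Let $g_f$ be the scale of $\chi_f$, and put $\hat w=w/g_w+b/g_b$. The exit edges that cross $S$ have $\hat w$-weight below $4$. Let $h(i)$ be the $\hat w$-weight of the exit edges incident to $L[i]$. The positions $i$ with $\lfloor h(i)\rfloor=j$ form *block* $j$ of $L$. The *true block* is the one containing $p$. After guessing $g_w$ and $g_b$, the algorithm can compute the blocks.

We first show that the true position has no good competitor in its block.

**Lemma 7.** *Suppose $\ell_w(L)\le o_w$. Let $p'\ne p$ lie in the true block, and let $X$ be the set of vertices between $p$ and $p'$. If $\ell_w(L,p')\le o_w$, then $\ell_b(L,p')>o_b$ and $\operatorname{vol}(X)\ge K$.*

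*Proof.* Let $e_f$ be the sum of $f$ over the exit edges incident to $X$. Since $|h(p)-h(p')|<1$, we have $e_f<g_f$. Hence $e_f\le\chi_f$, and the inequality is strict if $\chi_f>0$. By (2),
$$f(X)\le\ell_f(L)+\ell_f(L,p')+e_f\le f(S)+\ell_f(L,p')-o_f. \tag{3}$$
In particular, $w(X)\le w(S)$.

Suppose the conclusion fails. Then also $b(X)\le b(S)$, either by (3) or because $b(X)\le\operatorname{vol}(X)\le K-1$. The set $X$ is nonempty and avoids the other lists, so it is a cut. By efficiency, $X$ is $S$ or $V\setminus S$.

The other lists are then monochromatic. So $o_w=0$, and thus $\ell_w(L)=\ell_w(L,p')=0$. Now (2) and (3) give $0<w(S)=w(X)\le e_w\le\chi_w\le w(S)$. Hence $e_w=\chi_w>0$, a contradiction. ∎

Next, we show that a single other list locates the true block.

**Lemma 8.** *With good probability, we can compute a list $P\ne L$ and a nondecreasing map $\varphi$ from positions of $P$ to block numbers of $L$ such that $\varphi(p_P)$ is the true block.*

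*Proof.* For each $P\ne L$, let $h_P(i)$ be the $\hat w$-weight between $L[i]$ and $P$. Let $u_P(x)$ be the $\hat w$-weight between $P[x]$ and $L$. An edge counted in exactly one of $h_P(p)$ and $u_P(p_P)$ crosses $S$. Hence
$$|h_P(p)-u_P(p_P)|<4.$$

Let $i_P(x)$ be the first position $i$ with $h_P(i)>u_P(x)-4$. It exists because $h_P(|L|)\ge u_P(x)$. It is nondecreasing in $x$, and $i_P(p_P)\le p$.

Choose $P$ such that $i^*=i_P(p_P)$ is largest. Then $h_{P'}(p)-h_{P'}(i^*)<8$ for every $P'\ne L$. The edges from $L[p]$ to vertices outside all lists cross $S$, so they weigh less than $4$. Altogether, $0\le h(p)-h(i^*)<8r$.

Guess $P$ and $\eta=\lfloor h(p)\rfloor-\lfloor h(i^*)\rfloor\in\{0,\dots,8r\}$, and set $\varphi(x)=\lfloor h(i_P(x))\rfloor+\eta$. ∎

Let $\theta$ be $0$, $\infty$, or a power of two not exceeding $N$. In each block, *rule $\theta$* selects the position with the smallest $\ell_w(L,\cdot)$ among those with $\ell_b(L,\cdot)\le\theta$, if there is one. Here and below, ties go to the earliest position. The list $L$ is *removable* if some rule selects $p$ in the true block.

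To remove such a list, guess $L$ and $\theta$ and apply Lemma 8. Let $\psi(x)$ be the position selected in block $\varphi(x)$. Where it is defined, $\psi$ is nondecreasing, so the sets $P[x]\cup L[\psi(x)]$ form a chain. Merge $P$ and $L$ into one list that has all these sets as prefixes. Since $\psi(p_P)=p$, the new family still displays $S$.

We repeat this until one list remains or no list is removable, guessing the number of merges. The next lemma describes what is left.

**Lemma 9.** *Suppose that $r\ge2$ and that no list is removable. Let $A$ be a list with the largest $\ell_w(A)$. Then $r\le3$. Moreover, given the blocks of a list $L\ne A$, we can compute a* shortlist *of at most $3\operatorname{vol}(L)/K$ positions that contains $p_L$.*

*Proof.* Let $L\ne A$. Then $\ell_w(L)\le o_w$, so Lemma 7 applies.

Suppose $o_b\ge2\ell_b(L)$. Then some rule $\theta$ has $\ell_b(L)\le\theta\le o_b$. By Lemma 7, every other position of the true block with $\ell_b\le\theta$ has $\ell_w>o_w\ge\ell_w(L)$. So rule $\theta$ selects $p$, a contradiction. Hence $\ell_b(L)$ is more than a third of $\sum_P\ell_b(P)$. At most two lists have this property, so $r\le3$.

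The *span* of a block is the volume of the vertices between its first and last positions. If the true block had span below $K$, then rule $\infty$ would select $p$, again by Lemma 7. So we may discard all blocks of span below $K$.

Divide the remaining blocks into *cells* according to $\lfloor\operatorname{vol}(L[i])/K\rfloor$. Shortlist the position with the smallest $\ell_w$ in each cell. The volume between two positions of a cell is below $K$, so Lemma 7 shows that $p$ is shortlisted. A block of span $v\ge K$ has at most $v/K+2\le3v/K$ cells, and the spans sum to at most $\operatorname{vol}(L)$. ∎

### 4.3 Generating the chains

We now turn the remaining lists into inputs for Section 3. If there are several lists, we guess which one is $A$.

**4.3.1 One or two lists.** With one list, the rows are its prefixes and the only column is $\emptyset$. With two lists, the rows are the prefixes of $A$ and the columns are the shortlisted prefixes of the other list.

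**4.3.2 Three lists.** Name the lists $A$, $B$, and $L$ such that $\ell_b(B)\ge\ell_b(L)$, guessing the names. By Lemma 7,
$$p \text{ is the only position } i \text{ of the true block with } \ell_w(L,i)\le\ell_w(A)\text{ and }\ell_b(L,i)\le\ell_b(B). \tag{4}$$

We use all positions of $A$, but only the shortlisted positions of $B$. Lemma 8 gives $P\in\{A,B\}$ and $\varphi$. Let $Q$ be the other one of $A$ and $B$. Put $(f,f')=(w,b)$ if $P=A$, and $(f,f')=(b,w)$ if $P=B$. The two conditions in (4) then read $\ell_f(L,i)\le\ell_f(P)$ and $\ell_{f'}(L,i)\le\ell_{f'}(Q)$.

For a position $x$ of $P$, consider the positions $i$ of block $\varphi(x)$ with $\ell_f(L,i)\le\ell_f(P,x)$. Let $\psi(x)$ be the one with the smallest $\ell_{f'}(L,i)$, and discard $x$ if there is none. By (4), $\psi(p_P)=p$. However, $\psi$ need not be monotone within a block. We therefore divide the positions into classes.

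Let $\Delta=\ell_{f'}(Q)-\ell_{f'}(L)\ge0$, and guess the scale $\gamma$ of $\Delta+1$. The *class* of a position of $L$ or $Q$ is $\lfloor\ell_{f'}/\gamma\rfloor$, evaluated at that position. The class of $p_Q$ exceeds the class of $p$ by some $\zeta\in\{0,1,2\}$, which we guess.

Among the positions of $L$ that share a block and a class, call the one with the smallest $\ell_f$ their *representative*. Any other position $i$ with the same block and class as $p$ satisfies
$$\ell_{f'}(L,i)\le\ell_{f'}(L)+\gamma-1\le\ell_{f'}(Q).$$
By (4), it has $\ell_f(L,i)>\ell_f(P)\ge\ell_f(L)$. Hence $p$ is a representative.

For each class $j$, we form two families of sets:

- the sets $P[x]\cup L[\psi(x)]$ for which $\psi(x)$ is a representative of class $j$;
- the sets $Q[x]$ for which $x$ has class $j+\zeta$.

The second family is a chain. So is the first, because $\varphi$ is nondecreasing and each block has at most one representative of class $j$. If both chains are nonempty, they form one instance for Section 3, with the chain that involves $B$ as the columns. The target is an entry of the instance for the class of $p$.

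**Lemma 10.** *A trial takes $\tilde O(\sigma)$ work and poly-logarithmic depth and reports only cuts. Under the assumptions made at the start of Section 4, it reports $S$ with good probability.*

*Proof.* Lemma 6 gives $O(1)$ lists of total volume $O(\sigma)$. Merging them and generating the chains takes a constant number of guesses and $\tilde O(\sigma)$ work in sorting, prefix operations, and binary searches.

In every case, each position of $A$ (or of the only list) gives at most one row, and each shortlisted position gives at most one column. By Lemma 9 and $K\le\sigma$, the instances have $O(\sigma)$ rows and $O(\sigma/K)$ columns in total. Their entries are unions of prefixes, which we evaluate as in Section 2.3.

By Lemma 4, searching all instances in parallel takes $\tilde O(\sigma+K\cdot\sigma/K)=\tilde O(\sigma)$ work. If all random choices succeed, $S$ is an entry. It is efficient and has cost below $2K$, so it is reported. ∎

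### 4.4 Extracting the profile

After perturbing the weights as in Section 2.1, we run $\Lambda^{O(1)}$ independent *rounds* in parallel. A round proceeds as follows:

1. Guess $K$ and $\sigma$ with $K\le\sigma\le2\operatorname{vol}(V)$, and sample an order $\pi$ using Lemma 3.
2. Draw $\lceil\operatorname{vol}(V)/\sigma\rceil$ seeds independently, with probabilities proportional to volume.
3. In parallel, run a trial from each seed of volume at most $\sigma$.

Finally, we sort all reported cuts by cost and take prefix minima of their values.

*Proof of Theorem 5.* By Lemmas 3 and 10, a round takes $\tilde O(m)+\lceil\operatorname{vol}(V)/\sigma\rceil\cdot\tilde O(\sigma)=\tilde O(m+N)$ work and poly-logarithmic depth.

Fix a target $S$. Step 1 succeeds with good probability. In that case $\operatorname{vol}(S)\ge\sigma/2$, so some seed lies in $S$ with probability at least $1-e^{-1/2}$. By Lemma 10, the round reports $S$ with good probability.

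The profile requires at most $N+1$ targets. With a sufficiently large poly-logarithmic number of rounds, all of them are reported with high probability. Only cuts are reported, so the prefix minima give the profile. We convert it back to the original weights as in Section 2.1.

Each reported cut is stored as at most three positions in the lists of its trial. It can therefore be listed with $O(n)$ work. ∎

## 5 Large Costs

The bound in Theorem 5 depends on the total cost $N$. This is harmless for a tree, but for arbitrary costs one might hope to depend only on the largest budget of interest. That would give a near-linear algorithm for $(\min,+)$-convolution, and we know of no such algorithm. The reduction combines the parallel paths of [6] with the known relation between convolution and Pareto sums [8].

**Theorem 11.** *Let $x_0,\dots,x_{n-1}$ and $y_0,\dots,y_{n-1}$ be integers in $[0,J]$, where $J\ge1$. Computing $\min_{i+j=k}(x_i+y_j)$ for all $k$ reduces, with $O(n)$ work, to computing $\mu(0),\dots,\mu(4n)$ on a cycle with $2n$ edges, costs below $3n$, and weights $O(nJ)$.*

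*Proof.* Put $x_i'=x_i+(n-i)(2J+1)$ and $y_j'=y_j+(n-j)(2J+1)$. For $0\le k\le2n-2$, the minimum of $x_i'+y_j'$ over $i+j\le k$ is attained at $i+j=k$.

Let $H=1+\max x'_i+\max y'_j$. Join two vertices by two paths with $n$ edges each. Edge $i$ of the first path has weight $H+x_i'$ and cost $i$. Edge $j$ of the second path has weight $y_j'$ and cost $2n+j$.

Consider the budget $2n+k$. A cut within this budget cuts at most one edge of the second path. A cut with two or more edges of the first path has value at least $2H$, which is worse than cutting edge $0$ of both paths. So the optimum cuts exactly one edge of each path, and
$$\mu(2n+k)=H+(2n-k)(2J+1)+\min_{i+j=k}(x_i+y_j).\qquad∎$$

## 6 Conclusion

For integer weights, the constrained minimum cut problem can be solved for all budgets together in near-linear work and poly-logarithmic depth. The only property of the tree that we use is that it has few edges.

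The large exponent in the work bound comes from Section 4.1. There, the number of steps can be exponential in the constant $q$, and every step makes guesses. A more direct way to display an efficient cut with few lists would reduce it. It also remains open whether the randomization and the dependence on $\log W$ can be removed.
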